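# Restricted Bayes Optimal Classifiers and the Price of Missing Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the rate at which classifiers can be learned from training data with missing values when each class is a mixture of $k$ Gaussians with a known, possibly correlated, covariance. Let $\lambda$ be the smallest fraction of Fisher information about a Gaussian mean that survives the deletions. In classical theory, missing values reduce the effective sample size from $n$ to $\lambda n$. We show that for mixtures in high dimension they reduce it to $n^{\lambda}$. Fitting the mixture by maximum likelihood and then taking the Bayes optimal classifier in any restricted class gives excess error $n^{-\lambda/2}$, up to factors polynomial in $k$ and the dimension and an arbitrarily small loss in the exponent. No separation between components is needed. We also show that no method, generative or discriminative, has a better exponent, even for hyperplanes.

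## Introduction

We determine the rate at which a restricted Bayes optimal classifier learns from incomplete data, and show that no other method learns faster.

Tong and Koller (2000) proposed estimating a joint density and then choosing, from a restricted class such as hyperplanes, the classifier with the smallest error under that density. One of their main arguments was that a joint density can be fitted when values are missing. They fitted mixtures of Gaussians after deleting three quarters of the feature values, and found modest gains over discriminative methods.

It is not obvious that this procedure can work in high dimension. If each of $d$ features is kept with probability $q$, a complete instance appears with probability $q^d$. The likelihood only forces the model to fit the marginals on the observed features, whereas the error of a classifier depends on all features at once. Without a model the obstacle is real: Kou, Wang, and Meka (2027) show that hyperplanes with margin $\gamma$ require $\exp(\Theta_q(\min\{d,\gamma^{-1/2}\}))$ incomplete instances.

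Earlier positive results cover special mixtures. Cai and Zhang (2019) treat one Gaussian per class, and Even (2026) treats clustering under separation. The closest work is on *lossy population recovery*, where the components are points of the Boolean cube (Dvir *et al.* 2012; Moitra & Saks 2013). Its sharp exponent was found by Polyanskiy, Suresh, and Wu (2017); see also De, O'Donnell, and Servedio (2017). Those arguments rely on each component factoring over the features. Our components may overlap arbitrarily, and their features may be correlated.

The answer is given by a classical quantity, the *fraction of observed information* $\lambda$ (Orchard & Woodbury 1972). It is best known because $1-\lambda$ is the convergence rate of the EM algorithm (Dempster, Laird, & Rubin 1977). The first part of this paper shows that the generative approach attains every exponent below $\lambda/2$. Its core is a dimension-free inequality that recovers the distance between two mixtures from the distance between their random marginals. The second part shows that no learner attains an exponent above $\lambda/2$.

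## General Framework

Instances are $x\in\mathbb R^d$, with labels in $\{C_0,C_1\}$ and joint distribution $P$. We write $\mathit{error}(h:P)$ for the probability that a classifier $h$ mislabels a complete instance.

**Definition 1** *Given a class $\mathcal H$ and an estimate $\hat P$, a* restricted Bayes optimal classifier *is a minimizer of $\mathit{error}(h:\hat P)$ over $\mathcal H$. The* excess error *of $h\in\mathcal H$ is $\mathit{error}(h:P)-\inf_{h'\in\mathcal H}\mathit{error}(h':P)$.*

We use the model of mixture discriminant analysis (Hastie & Tibshirani 1996), with a known positive definite covariance $\Sigma$.

**Definition 2** *For $R\ge2$, the model $\mathcal P(k,\Sigma,R)$ consists of the distributions*
$$P(x,C_y)=\sum_{j=1}^k w_{yj}\,\mathcal N(x;\mu_{yj},\Sigma),$$
*where the $2k$ weights are nonnegative and sum to one, and $\mu_{yj}^T\Sigma^{-1}\mu_{yj}\le R^2$.*

Each of the $n$ independent training cases reveals its label, a *mask* $S\subseteq\{1,\dots,d\}$, and the values $x_S$. Feature $i$ belongs to $S$ with probability $q_i$, independently of the other features and of the case.

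Let $K=\Sigma^{-1}$. Let $K_S$ be the inverse of the submatrix $\Sigma_{SS}$, padded with zeros to size $d\times d$. These matrices are the Fisher information about a Gaussian mean in a complete and in an incomplete instance.

**Definition 3** *The* fraction of observed information *is the largest $\lambda$ such that $E[K_S]\succeq\lambda K$.*

We have $0<\lambda\le1$ when all $q_i>0$, and $\lambda=\min_i q_i$ when $\Sigma$ is diagonal. For a single Gaussian, the population EM update multiplies the error in the mean by $I-\Sigma E[K_S]$, whose spectral radius is $1-\lambda$.

Throughout, $q>0$ is a lower bound on the $q_i$, and $\kappa$ is an upper bound on the condition number of the correlation matrix of $\Sigma$.

## Mixtures of Gaussians with Missing Values

Let $\hat P$ maximize the likelihood of the observed data over $\mathcal P(k,\Sigma,R)$. This is the objective that EM climbs (Ghahramani & Jordan 1994), and it does not require knowing the $q_i$. Our main result is the following.

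**Theorem 4** *For every $\eta\in(0,1)$ there is a constant $D=D(\eta,q,\kappa)$ with the following property. If $P\in\mathcal P(k,\Sigma,R)$, then with probability at least $1-\delta$, simultaneously for all classes $\mathcal H$, every restricted Bayes optimal classifier relative to $\hat P$ has excess error at most*
$$(2k)^D\left(\frac{d\ln(ndR)+\ln(1/\delta)}{n}\right)^{(1-\eta)\lambda/2}.$$

The theorem rests on an inequality about differences of mixtures. A *signed mixture* is a function $T=\sum_{j=1}^m c_j\,\mathcal N(\cdot\,;\mu_j,\Sigma)$ with $m\ge2$, arbitrary means, and real coefficients satisfying $\sum_j|c_j|\le1$. We write $T_S$ for its marginal on $S$, with $\|T_\emptyset\|_1=|\sum_jc_j|$.

**Theorem 5** *For every $\eta\in(0,1)$ there is a constant $D=D(\eta,q,\kappa)$ such that every signed mixture, in every dimension, satisfies*
$$\|T\|_1\le m^D\left(E_S\|T_S\|_1^2\right)^{(1-\eta)\lambda/2}.$$

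The intuition is as follows. Gaussian smoothing damps the squared amplitude at frequency $\omega$ by $e^{-\omega^T\Sigma\omega}$. An instance with mask $S$ sees only the frequencies supported on $S$. The random frequency $\xi=K_S(EK_S)^{-1}\omega$ is supported on $S$, has mean $\omega$, and satisfies $E\,\xi^T\Sigma\xi\le\omega^T\Sigma\omega/\lambda$. If we could replace $\omega$ by $\xi$, the damping would be raised to the power $1/\lambda$, as the theorem claims.

For a general function, a perturbation with mean zero can destroy its value. For a sum of $m$ exponentials, however, a perturbation of the special form $X-X'$ costs only a power of $m$. We will approximate the passage from $\omega$ to $\xi$ by a bounded number of such perturbations.

### Exponential sums

An *$m$-term exponential sum* is a function $f(x)=\sum_{j=1}^m c_je^{\zeta_j\cdot x}$ of a real vector $x$, with complex $c_j$ and $\zeta_j$. The kernels $f(x-x')$ and $f(x+x')$ have rank at most $m$. Part (a) below uses the familiar conflict between low rank and a dominant diagonal (see Alon 2009; Croot, Lev, & Pach 2017).

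**Lemma 6** *Let $f$ be an $m$-term exponential sum, with $m\ge2$.*

*(a) If $X,X'$ are independent with the same law, then $\Pr\big(|f(X-X')|\ge|f(0)|/m\big)\ge m^{-3}$.*

*(b) If $G$ is a nondegenerate centered Gaussian vector, then $E|f(G)|\le\big(m\,E|f(G/\sqrt2)|^2\big)^{1/2}$.*

*Proof.* (a) Draw $m+1$ independent copies of $X$. The matrix with entries $f(X_a-X_b)$ is singular, so it is not strictly diagonally dominant. Hence some off-diagonal entry has modulus at least $|f(0)|/m$. Take a union bound over the $m(m+1)\le m^3$ off-diagonal entries.

(b) Let $X,X'$ be independent copies of $G/2$. Take a singular value decomposition $f(x+x')=\sum_r s_ru_r(x)v_r(x')$, with at most $m$ terms, in $L^2$ of the law of $X$. The functions involved are continuous, so the identity holds at every point. Therefore
$$E|f(2X)|\le\sum_rs_r\le\Big(m\sum_rs_r^2\Big)^{1/2}=\big(m\,E|f(X+X')|^2\big)^{1/2}.\qquad\square$$

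Every centered Gaussian vector has the form $X-X'$, so (a) applies to it.

Given a signed mixture, let $F(\xi)=\sum_jc_je^{\mathrm i\mu_j\cdot\xi}$, so that $|F|\le1$. With $G_S\sim\mathcal N(0,K_S/2)$, define the *energy*
$$\mathcal E(T_S)=E|F(G_S)|^2=\sum_{j,l}c_jc_l\,e^{-(\mu_j-\mu_l)^TK_S(\mu_j-\mu_l)/4}.$$

**Lemma 7** *For every $S$, we have $m^{-1}\|T_S\|_1^2\le\mathcal E(T_S)\le m^8\|T_S\|_1^2$.*

*Proof.* The case $S=\emptyset$ is trivial. Otherwise a linear change of variables lets us assume that $T_S=\sum_jc_j\varphi(\cdot-\mu_j)$, where $\varphi$ is the standard Gaussian density. Then $f=T_S/\varphi$ is an $m$-term exponential sum. For standard Gaussian $G$ we have $E|f(G)|=\|T_S\|_1$, and direct integration gives $Ef(G/\sqrt2)^2=\mathcal E(T_S)$. Lemma 6(b) gives the first inequality.

Let $U$ be the image of $T_S\otimes T_S$ under $(x,x')\mapsto(x-x')/\sqrt2$. Then $\|U\|_1\le\|T_S\|_1^2$. Moreover, $U/\varphi$ is an $m^2$-term exponential sum whose value at zero is $\mathcal E(T_S)$. By Lemma 6(a), $\|U\|_1=E|(U/\varphi)(G)|\ge m^{-8}\mathcal E(T_S)$. $\square$

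Lemma 6(a) succeeds only on a rare event, and we need the damping to stay under control on that event. The next lemma provides this.

**Lemma 8** *Let $a,a'$ be independent and uniform on $\{0,1\}^J$, and put $s=a-a'$. Let $f$ be an $m$-term exponential sum on $\mathbb R^J$, with $m\ge2$. Let $\beta_i$, $i\in J$, be vectors in a real Hilbert space with $\sum_i\|\beta_i\|^2\le W$. For $0<\epsilon\le1$, with probability at least $m^{-24/\epsilon^3}$,*
$$|f(s)|\ge|f(0)|/m\qquad\text{and}\qquad\sum_{i\ne j}s_is_j\langle\beta_i,\beta_j\rangle\le\epsilon W.$$

*Proof.* If $W=0$ this follows from Lemma 6(a), so we may scale to $W=1$. Put $t=10\ln m/\epsilon$ and $M=\lceil20\ln m/\epsilon^3\rceil$.

Condition on $s_i=0$ for the $M$ indices with the largest $\|\beta_i\|$, or for all indices if there are fewer. This has probability at least $2^{-M}$. From now on we consider only the remaining indices. They satisfy $\|\beta_i\|^2\le1/M$ and $w:=\sum_i\|\beta_i\|^2\le1$.

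The quadratic form equals $Q_1-Q_2$, where
$$Q_1=\Big\|\sum_is_i\beta_i\Big\|^2,\qquad Q_2=\sum_is_i^2\|\beta_i\|^2,\qquad EQ_1=EQ_2=w/2.$$
Integrating over the span of the $\beta_i$, we can write
$$e^{-tQ_1}=\int k_y(a)\,k_y(a')\,dy,\qquad k_y(a)=\text{const}\cdot e^{-2t\|y-\sum_ia_i\beta_i\|^2}.$$
Let $\mathcal G$ be the event $|f(s)|\ge|f(0)|/m$. Apply Lemma 6(a) to the law proportional to $k_y$, integrate over $y$, and use Jensen's inequality:
$$E\big[1_{\mathcal G}\,e^{-tQ_1}\big]\ge m^{-3}Ee^{-tQ_1}\ge m^{-3}e^{-tw/2}.$$

Outcomes with $Q_1>(w+\epsilon)/2$ contribute at most $m^{-5}e^{-tw/2}$ to the left side. By Hoeffding's inequality, outcomes with $Q_2<(w-\epsilon)/2$ contribute at most $e^{-\epsilon^2M/2}\le m^{-5}e^{-t/2}$. The other outcomes in $\mathcal G$ satisfy both conclusions, and they have probability at least $\frac12m^{-3}e^{-t/2}$. Finally, $2^{-M-1}m^{-3}e^{-t/2}\ge m^{-24/\epsilon^3}$. $\square$

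### Moving a frequency onto the observed features

Rescaling the features changes neither $\lambda$ nor the norms in Theorem 5. We therefore assume $I\preceq\Sigma\preceq\kappa I$, and write $|\xi|_\Sigma^2=\xi^T\Sigma\xi$. Thus $|\xi|^2\le|\xi|_\Sigma^2\le\kappa|\xi|^2$.

In this geometry, $K_Sv$ is the orthogonal projection of $Kv$ onto the vectors supported on $S$, and $|K_Sv|_\Sigma^2=v^TK_Sv$. If $S'\subseteq S$, projecting onto the vectors supported on $S'$ is at least as accurate as setting the other coordinates to zero. Hence
$$v^TK_Sv-v^TK_{S'}v=|K_Sv-K_{S'}v|_\Sigma^2\le\kappa\sum_{i\in S\setminus S'}(K_Sv)_i^2.\tag{1}$$

With correlated features, $K_Sv$ is a nonlinear function of the mask, so Lemma 8 does not apply to it directly. We replace it by a function that is affine in each of a bounded number of groups of features.

**Lemma 9** *Let $0<\gamma\le1/(2\kappa)$, $r_i=(1-\gamma)q_i$, and $B=\lceil(\kappa/\gamma)^4\rceil$. Let $b$ have independent Bernoulli$(r_i)$ coordinates. For every $\omega\in\mathbb R^d$ there are a partition of the features into $B$ groups and a polynomial map $\xi:\mathbb R^d\to\mathbb R^d$ such that:*

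- *$\xi$ is affine in the variables of any one group when the others are fixed;*
- *$\xi_i(z)=0$ whenever $z_i=0$;*
- *$\xi(r)=\omega$;*
- *$E|\xi(b)|_\Sigma^2\le\dfrac{(1+\gamma)^2}{(1-\gamma\kappa)\lambda}\,|\omega|_\Sigma^2$.*

*Proof.* Identify $b$ with its support, and let $A=EK_b$. We can obtain $b$ from $S$ by dropping each feature with probability $\gamma$. So (1) gives $A\succeq(1-\gamma\kappa)EK_S\succeq(1-\gamma\kappa)\lambda K$.

Let $\xi^*(b)=K_bA^{-1}\omega$. Its mean is $\omega$, and
$$V^*:=E|\xi^*(b)|_\Sigma^2=\omega^TA^{-1}\omega\le\frac{|\omega|_\Sigma^2}{(1-\gamma\kappa)\lambda}.$$
Since $\xi_i^*$ vanishes when $b_i=0$, it has an expansion
$$\xi_i^*(b)=b_i\sum_{U\not\ni i}\alpha_{iU}\,\chi_U(b),\qquad\chi_U(b)=\prod_{j\in U}\frac{b_j-r_j}{\sqrt{r_j(1-r_j)}}.$$
Let $\partial_j\xi^*$ be the difference between the values at $b_j=1$ and $b_j=0$. The $\chi_U$ are orthonormal, so
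$$\sum_{i,U}r_i|U|\alpha_{iU}^2\le\sum_jr_j(1-r_j)E|\partial_j\xi^*|^2\le E\sum_{j:\,b_j=1}|\partial_j\xi^*|_\Sigma^2\le\kappa V^*.$$
The last step applies (1) to the removal of each single feature.

Assign the features to $B$ groups independently and uniformly. Form $\xi$ by deleting every term $(i,U)$ for which two members of $U\cup\{i\}$ share a group. The first two properties are immediate. The third holds because the terms with $U=\emptyset$ are kept.

A term is deleted with probability at most $\min(1,|U|^2/B)\le|U|/\sqrt B$. So for some assignment,
$$E|\xi(b)-\xi^*(b)|_\Sigma^2\le\kappa\sum_{\text{deleted}}r_i\alpha_{iU}^2\le\frac{\kappa^2V^*}{\sqrt B}\le\gamma^2V^*.$$
The triangle inequality gives the last property. $\square$

### Proof of Theorem 5

Choose $\gamma\le1/(2\kappa)$, depending only on $\eta$ and $\kappa$, so small that
$$\Lambda:=\frac{e^\gamma(1+\gamma)^2}{(1-\gamma)(1-\gamma\kappa)\lambda}\le\frac1{(1-\eta)\lambda}.$$
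Note that $\Lambda\ge1$. Take $r$ and $B$ from Lemma 9. Choose an integer $L$ with $(3/4)^L\le\gamma q$, and a power of two $p\ge4\kappa/(\gamma q^2)$. Put $\epsilon=\gamma/(BL)$ and $\theta_0=1/(1-\gamma)$. The constants $B,L,p,\epsilon$ depend only on $\eta,q,\kappa$.

**Step 1: the energy is carried by one frequency and a little noise.** Let $G\sim\mathcal N(0,K/2)$. The function $F^{2j}$ is an exponential sum with at most $m^{2j}$ terms. Lemma 6(b) therefore gives
$$\big(E|F(G/\sqrt j)|^{2j}\big)^{1/j}\le m\,\big(E|F(G/\sqrt{2j})|^{4j}\big)^{1/(2j)}.$$
Let $Y=G/\sqrt p$. Applying this for $j=1,2,4,\dots,p/2$ yields $\mathcal E(T)\le m^{\log_2p}\,(E|F(Y)|^{2p})^{1/p}$.

Talagrand's inequality (Talagrand 1996) states that any law $\nu$ can be coupled with the standard Gaussian so that the expected squared distance is at most twice the relative entropy of $\nu$. After whitening, apply it to the law $\nu$ whose density relative to the law of $Y$ is proportional to $|F|^{2p}$. We obtain $X\sim\nu$, coupled with $Y$, such that $p\,E|X-Y|_\Sigma^2\le\mathrm{KL}(\nu\,\|\,\mathrm{law}(Y))$. Then
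$$\ln E|F(Y)|^{2p}=E\ln|F(X)|^{2p}-\mathrm{KL}(\nu\,\|\,\mathrm{law}(Y))\le p\,E\ln\Phi(Y),$$
where
$$\Phi(y)=\sup_\omega|F(y+\omega)|^2e^{-|\omega|_\Sigma^2}.$$
By Jensen's inequality,
$$\mathcal E(T)\le m^{\log_2p}\,\big(E\,\Phi(Y)^\Lambda\big)^{1/\Lambda}.\tag{2}$$

**Step 2: a random walk that ends inside the mask.** Start at $z=r$. Independently, let each coordinate take $L$ steps of the form
$$z_i\leftarrow z_i+u_is_i,\qquad u_i=\min(z_i,1-z_i),$$
where $s_i$ is a fresh difference of two fair bits. This is a lazy version of bold play (Dubins & Savage 1965). Call the endpoint $Z$.

Each coordinate is a martingale in $[0,1]$. At each step it is absorbed at $0$ or $1$ with probability at least $1/4$. Hence
$$\Pr(Z_i\ne0)\le r_i+(3/4)^L\le q_i.$$
We can therefore couple $Z$ and $S$ so that $Z$ is supported on $S$. We take this pair to be independent of $Y$.

**Step 3: the walk carries the frequency.** Fix $y$ and $\omega$, and take the groups and the map $\xi$ from Lemma 9. Define
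$$y^z=(z_iy_i/r_i)_i,\qquad x(z)=y^z+\xi(z),\qquad V(z)=E|\xi(b)|_\Sigma^2,$$
where $b$ now has independent Bernoulli$(z_i)$ coordinates. Then $x(r)=y+\omega$. Since $\xi$ is multilinear, $\xi(z)=E\xi(b)$, and so $|\xi(z)|_\Sigma^2\le V(z)$.

The law of $Z$ does not depend on the order in which the coordinates move. We move one group at a time, all of its coordinates together, for $BL$ moves in total.

Consider a move of a group $J$ from $z$ to $z'$. Write $\xi(b)=\beta_0+\sum_{i\in J}b_i\beta_i$, where the coefficients depend only on the bits outside $J$. The law of those bits is unchanged by the move. With the Hilbert norm $\|\beta\|^2=E|\beta|_\Sigma^2$,
$$V(z)=\Big\|\beta_0+\sum_{i\in J}z_i\beta_i\Big\|^2+\sum_{i\in J}z_i(1-z_i)\|\beta_i\|^2.$$
It follows that $\sum_{i\in J}\|u_i\beta_i\|^2\le V(z)$. It also follows that, for some linear function $\ell$,
$$V(z')=V(z)+\ell(s)+\sum_{i\ne j}s_is_j\langle u_i\beta_i,u_j\beta_j\rangle.$$

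Since $x(z')$ is affine in $s$, the function $f(s)=F(x(z'))\,e^{-\theta\ell(s)/2}$ is an $m$-term exponential sum for any $\theta>0$. Apply Lemma 8 with $W=V(z)$. Conditionally on the past, with probability at least $m^{-24/\epsilon^3}$,
$$|F(x(z'))|^2e^{-\theta V(z')}\ge m^{-2}\,|F(x(z))|^2e^{-\theta(1+\epsilon)V(z)}.$$

Use $\theta=\theta_0(1+\epsilon)^{BL-t}$ at move $t$, and chain these inequalities. Lemma 9 gives $\theta_0(1+\epsilon)^{BL}V(r)\le\Lambda|\omega|_\Sigma^2$. So with $D_1=BL(2+24/\epsilon^3)$,
$$E_Z\Big[|F(y^Z+\xi(Z))|^2e^{-\theta_0|\xi(Z)|_\Sigma^2}\Big]\ge m^{-D_1}|F(y+\omega)|^2e^{-\Lambda|\omega|_\Sigma^2}.\tag{3}$$

**Step 4: the marginal sees that frequency.** Fix $(Z,S)$, and let $I_S$ be the coordinate projection onto $S$. We have $K\preceq I$, $r_i\ge q/2$, and $I_S\preceq\kappa K_S$. Therefore
$$\mathrm{Cov}(Y^Z)\preceq\frac{2}{pq^2}I_S\preceq\frac\gamma2K_S.$$
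So $G_S$ has the law of $Y^Z+G'$, where $G'$ is an independent centered Gaussian supported on $S$, with covariance $C\succeq(1-\gamma)K_S/2$.

Let $v$ be any vector supported on $S$, and invert $C$ on that subspace. Shifting $G'$ by $v$ gives
$$E|F(y^Z+G')|^2=e^{-v^TC^{-1}v/2}\,E\Big|F(y^Z+v+G')\,e^{-v^TC^{-1}G'/2}\Big|^2.$$
The function inside the last modulus is an $m$-term exponential sum in $G'$. Also $v^TC^{-1}v/2\le\theta_0|v|_\Sigma^2$. By Lemma 6(a),
$$E|F(y^Z+G')|^2\ge m^{-5}\,|F(y^Z+v)|^2e^{-\theta_0|v|_\Sigma^2}.$$

Take $v=\xi(Z)$, which is supported on $S$. Average over $(Z,S)$ and apply (3). The left side does not depend on $\omega$, so we may take the supremum over $\omega$ on the right. Since $|F|\le1$ and $\Lambda\ge1$,
$$E_{Z,S,G'}|F(y^Z+G')|^2\ge m^{-D_1-5}\,\Phi(y)^\Lambda.$$
Averaging over $y=Y$ gives $E_S\mathcal E(T_S)\ge m^{-D_1-5}E\,\Phi(Y)^\Lambda$. Together with (2) and Lemma 7, this yields
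$$\|T\|_1^2\le m^{\log_2p+D_1+14}\big(E_S\|T_S\|_1^2\big)^{1/\Lambda}.$$
The theorem follows because $\|T_S\|_1\le1$ and $1/\Lambda\ge(1-\eta)\lambda$. $\square$

### From densities to classifiers

To prove Theorem 4, it remains to show that maximum likelihood fits the observed marginals. This is a standard bracketing argument (Wong & Shen 1995), which we include for completeness.

*Proof of Theorem 4.* Let $g$ and $\hat g$ be the densities of one observed case under $P$ and $\hat P$. Write $H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$, and put $\rho=1/(8n(k+d))$.

Round each weight up to a multiple of $\rho$. Round each mean $\mu$ to a point $\mu'$ of a $\rho$-net in the norm defined by $K$. Since $K_S\preceq K$, in the seminorm defined by $K_S$ we have
$$|x-\mu|^2\ge(1-\rho)|x-\mu'|^2-\rho.$$
Hence every observed density in the model lies below an *envelope* that depends only on the rounded parameters. The integral of an envelope is at most $(1+2k\rho)e^{\rho/2}(1-\rho)^{-d/2}\le1+1/n$. The number $M$ of envelopes satisfies $\ln M=O(kd\ln(nkdR))$.

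By Markov's inequality, an envelope $e$ gives the sample at least the likelihood that $g$ does with probability at most $(\int\sqrt{eg})^n$. The envelope $\hat e$ of $\hat g$ always does so. A union bound shows that, with probability at least $1-\delta$,
$$\int\sqrt{\hat eg}\ge(\delta/M)^{1/n}\ge1-\frac{\ln(M/\delta)}n.$$
On this event $H^2(\hat e,g)\le(1+2\ln(M/\delta))/n$. Also $H^2(\hat e,\hat g)\le\int(\hat e-\hat g)\le1/n$. Using Cauchy–Schwarz for each mask,
$$E_S\|P_S-\hat P_S\|_1^2\le4H^2(g,\hat g)\le\frac{16\,(1+\ln(M/\delta))}{n}.$$

For each label, $\frac12\big(P(\cdot,C_y)-\hat P(\cdot,C_y)\big)$ is a signed mixture with $2k$ terms. Theorem 5 therefore bounds $\|P-\hat P\|_1$ by the stated quantity, after enlarging $D$.

Finally, the error of any classifier under $P$ and under $\hat P$ differs by at most $\frac12\|P-\hat P\|_1$. So a minimizer under $\hat P$ has excess error at most $\|P-\hat P\|_1$. $\square$

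### Uncorrelated features

The constant $D$ above is large. For spherical components, as used by Tong and Koller, a different argument gives a small constant and removes $\eta$. It adapts the three-lines method of Polyanskiy, Suresh, and Wu (2017).

**Theorem 10** *If $\Sigma$ is diagonal and all $q_i=q$, then $\|T\|_1\le m^{1+4q}\,(E_S\|T_S\|_1^2)^{q/2}$.*

*Proof.* Rescale so that $\Sigma=I$. Let $\Pi_{ji}$ be the projection in $L^2(\mathbb R)$ onto the unit vector $\sqrt{\varphi(\cdot-\mu_{ji})}$. Then $\mathrm{tr}(\Pi_{ji}\Pi_{li})=e^{-(\mu_{ji}-\mu_{li})^2/4}$.

The operator $A_S=\sum_jc_j\bigotimes_{i\in S}\Pi_{ji}$ has rank at most $m$ and squared Hilbert–Schmidt norm $\mathcal E(T_S)$. Its squared trace norm is therefore at most $m\,\mathcal E(T_S)$. Write $A$ for the operator with all features present, and let
$$g(t)=\sum_{j,l}c_jc_l\prod_i\big(1-t+t\,\mathrm{tr}(\Pi_{ji}\Pi_{li})\big).$$
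Then $g(1)=\mathcal E(T)$ and $g(q)=E_S\mathcal E(T_S)$. With $u=t/q$, and with $W_i$ exchanging the two copies of feature $i$,
$$g(t)=\sum_lc_l\,\mathrm{tr}\Big[A\bigotimes_i\big((1-t)I+t\Pi_{li}\big)\Big]=E_S\,\mathrm{tr}\Big[(A_S\otimes A_S)\bigotimes_{i\in S}\big((1-u)I+uW_i\big)\Big].$$

The factors in the first expression have eigenvalues $1$ and $1-t$. So $|g(t)|\le\sqrt{m\,g(1)}$ when $\mathrm{Re}(1/t)=1/2$. The factors in the second have eigenvalues $1$ and $1-2u$. So $|g(t)|\le m\,g(q)$ when $\mathrm{Re}(1/t)=1/q$.

The function $g(1/z)$ is bounded and analytic on the strip $1/2\le\mathrm{Re}\,z\le1/q$. Hadamard's three-lines theorem at $z=1$ gives
$$g(1)\le(m\,g(1))^{(1-\theta)/2}(m\,g(q))^\theta,\qquad\theta=\frac q{2-q}.$$
This rearranges to $g(1)\le m\,g(q)^q$. Lemma 7 completes the proof. $\square$

## A Matching Lower Bound

For fixed $d$ one can wait for complete instances and obtain the rate $n^{-1/2}$, with a constant exponential in $d$. We now show that, once exponential constants are ruled out, $\lambda/2$ is the best possible exponent.

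Fix any covariance $\Sigma_0$ and any positive observation probabilities, with fraction of observed information $\lambda$. Let $\Sigma$ be block diagonal with $N$ copies of $\Sigma_0$, and repeat the probabilities in each block. This changes none of $\lambda$, $q$ and $\kappa$.

**Theorem 11** *Let $n$ be sufficiently large, $N\ge(\ln n/\lambda)^2$, and $k,R\ge9\ln^3n$. Let $\mathcal H$ contain the hyperplane classifiers. For every learner that maps $n$ incomplete cases to a member of $\mathcal H$, there is a $P\in\mathcal P(k,\Sigma,R)$ on which its expected excess error is at least $n^{-\lambda/2}/\ln^7n$.*

Here $k$, $d$ and $R$ can all be polylogarithmic in $n$. So no bound of the form $\mathrm{poly}(k,d,R)\,n^{-\alpha}$ holds with $\alpha>\lambda/2$, while Theorem 4 gives one for every $\alpha<\lambda/2$.

The idea is to place the means on a line in the least informative direction. Missing values then act like extra Gaussian noise, and we can use an oscillating perturbation of the kind familiar from deconvolution (Fan 1991; Butucea & Tsybakov 2008).

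*Proof.* Choose $v_0$ in one block with $v_0^TKv_0=1$ and $v_0^TE[K_S]v_0=\lambda$. Let $v=(v_0,\dots,v_0)/\sqrt N$. Then $t=v^TK_Sv$ is an average of $N$ independent variables in $[0,1]$, each with mean $\lambda$. Given a mask with $t>0$, the statistic $v^TK_Sx/t$ is sufficient for $\theta$ in the family $\mathcal N(\theta v,\Sigma)$, and has law $\mathcal N(\theta,1/t)$.

**The two problems.** Put $\omega^2=\lambda\ln n+2$, $a=\pi/\omega$, $M=4\lceil\ln^3n\rceil$, and $k_0=2M+1$. Let
$$c_j=(-1)^j\,2^{-M}\binom{M}{j+M/2}\quad\text{for }|j|\le M/2,$$
and $c_j=0$ otherwise. Then $\sum_j|c_j|=1$, $\sum_jc_j=0$, and $\sum_jc_je^{\mathrm iaj\xi}=\sin^M(a\xi/2)$.

Under $P_+$ the classes are equally likely, and both use the means $ajv$ for $|j|\le M$. Class $C_1$ has mixture weights $(1+c_j)/k_0$, and class $C_0$ has weights $(1-c_j)/k_0$. The distribution $P_-$ exchanges the labels. For large $n$ both lie in the model.

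Write
$$\tau_t=\sum_jc_j\,\mathcal N(\cdot\,;aj,1/t),\qquad u_t=\frac1{k_0}\sum_{|j|\le M}\mathcal N(\cdot\,;aj,1/t).$$
The class densities of the sufficient statistic are $u_t\pm\tau_t/k_0$.

**No classifier is good for both.** Let $\Theta(s)=\int_{-\infty}^s\tau_1$ and $\Delta=\sup_s|\Theta(s)|$. In each problem, the best error among hyperplanes $v^TKx=s$ is $1/2-\Delta/k_0$. The errors of any one classifier in the two problems sum to one. So its two excess errors sum to at least $2\Delta/k_0$.

The Fourier transform of $\tau_1$ at $\omega$ is $e^{-\omega^2/2}$. Integration by parts gives $\int|\Theta|\ge e^{-\omega^2/2}/\omega$. By Gaussian tail bounds, the region $|s|>aM$ contributes $o(1/n)$ to this integral. Hence, for large $n$,
$$\Delta\ge\frac{e^{-\omega^2/2}}{4\omega aM}=\frac{n^{-\lambda/2}}{4\pi eM}.$$

**The problems cannot be told apart.** By Hoeffding's inequality, $\Pr(t<\lambda/2)\le e^{-N\lambda^2/2}=o(1/n)$.

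Suppose $t\ge\lambda/2$. Then $|\tau_t|$ has mass $o(1/n)$ outside $[-aM,aM]$. Inside that interval $u_t\ge c/k_0$, where $c>0$ depends only on $\lambda$. The squared Hellinger distance between the two problems, given the mask, is therefore at most
$$\frac{2}{ck_0}\int\tau_t^2+o(1/n).$$

For $|\xi|\le\omega-1/\omega$ we have $\sin^{2M}(a\xi/2)\le e^{-\pi^2M/(4\omega^4)}\le1/n$. For all other $\xi$ we have $\xi^2\ge\lambda\ln n$. By Plancherel's identity,
$$\int\tau_t^2=\frac1{2\pi}\int\sin^{2M}(a\xi/2)\,e^{-\xi^2/t}\,d\xi\le n^{-1}+n^{-\lambda/t}.$$
Since $\lambda/t\ge1-(t-\lambda)/\lambda$, Hoeffding's lemma gives
$$E\,n^{-\lambda/t}\le n^{-1}\exp\Big(\frac{\ln^2n}{8N\lambda^2}\Big)\le\frac2n.$$

As $k_0\to\infty$, the squared Hellinger distance for one observed case is $o(1/n)$. So for large $n$, the laws of the two training sets are within total variation $1/2$. Excess errors are nonnegative, and hence in one of the two problems the expected excess error is at least $\Delta/(2k_0)\ge n^{-\lambda/2}/\ln^7n$. $\square$

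### The effect of correlation

One might expect correlation to help, since it lets observed features stand in for missing ones. For the worst-case rate, the opposite is true.

**Corollary 12** *If all $q_i=q<1$, the optimal exponent $\lambda/2$ is at most $q/2$, with equality only when the features are uncorrelated within components.*

*Proof.* We have $\mathrm{tr}(\Sigma K_S)=|S|$, so the eigenvalues of $\Sigma E[K_S]$ average to $q$. Hence $\lambda\le q$, and equality forces $E[K_S]=qK$. Since $(K_S)_{ii}\le K_{ii}$ for $i\in S$, this requires $(K_S)_{ii}=K_{ii}$ for every $S$ containing $i$. Taking $S=\{i\}$ gives $\Sigma_{ii}K_{ii}=1$ for all $i$, so $\Sigma$ is diagonal. $\square$

At the deletion rate used by Tong and Koller, $q=1/4$, spherical components give the rate $n^{-1/8}$. If the features come in pairs with correlation $\rho$, then $\lambda=q(1-(1-q)|\rho|)$. With $\rho=2/3$, the rate falls to $n^{-1/16}$.

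## Conclusions and future work

We have shown that the fraction of observed information, which is a constant factor in classical theory, becomes the exponent of the sample size for mixtures in high dimension.

The result also bears on the choice between generative and discriminative learning. A common objection to the generative approach is that it estimates more than classification requires. In this model, that costs nothing in the exponent: finding one good hyperplane from incomplete data is as hard as estimating the whole joint density. A single fitted density attains the optimal exponent for every class that contains the hyperplanes.

Several questions remain. We assumed a known, shared covariance and independent deletions. Unequal covariances destroy the low rank on which Lemma 6 depends. For correlated features, we do not know whether $\eta$ can be removed or how small $D$ can be. Finally, our guarantee concerns the global maximum of the likelihood, and we do not know whether a polynomial-time algorithm attains the same exponent.
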